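# A Faster Strongly Polynomial Algorithm for Shortest Paths with Recourse and Reset

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shortest path with recourse problem with reset, a traveler sees freshly drawn lengths of the outgoing arcs at each node visited, and minimizes the expected distance to a sink. Provan stated an $O(rn^2)$ bound for nonnegative lengths, with $n$ nodes and $r$ listed arclength realizations. We show that his procedure fails on a three-node network. We then give a deterministic, strongly polynomial algorithm that allows lengths of either sign and finds all optimal values, including those equal to $-\infty$. It takes $O(r^3n^2\log^4 r)$ operations when the joint distribution at each node is listed. For independent arcs it takes $O(r_2^5\log^4 r)$ operations, where $r_2\le r^2$ is the sum over nodes of the squared number of realizations. Both bounds are $O(n^5\log^4 n)$ when each node has boundedly many realizations. We do not attain $O(rn^2)$, but the best valid strongly polynomial bound previously known to us, from general linear programming, has exponent 50. The method also solves discounted Markov decision processes at any discount factor.

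**Keywords:** stochastic network; shortest path; recourse; strongly polynomial algorithm

## 1 Introduction

The *shortest path with recourse (SPR) problem* is posed on a directed network $G$ with $n\ge2$ nodes and a sink $t$. Arc $(i,j)$ has a random length $L_{ij}$ with finitely many real values. On arriving at a node, a traveler sees the lengths of the arcs leaving it and picks one of them. We treat only the *reset* model, in which these lengths are drawn afresh at every arrival, independently of the past. We assume that every node has a path to $t$ and that no arc leaves $t$.

The *value* $v_i^*$ is the infimum of the expected total length from $i$, over strategies that reach $t$ in a finite expected number of steps. The distributions may be given in two forms.

**Node-independent arclengths:** Each node has a list of scenarios with positive probabilities. A scenario assigns a length to every arc leaving the node.

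**Arc-independent arclengths:** Each arc has a list of lengths with positive probabilities, and different arcs are independent.

Let $q_i$ be the total number of lengths listed for arcs leaving $i$, and put $r=\sum_i q_i$ and $r_2=\sum_i q_i^2$. An *operation* is an addition, subtraction, multiplication, division or comparison. An algorithm is *strongly polynomial* if its operation count is polynomial in the number of input entries and, on rational input, its numbers have polynomial size.

Polychronopoulos and Tsitsiklis [12] studied the problem without reset, where it is NP-hard. For the reset model, Cheung [6] gave iterative approximation methods. Provan [14, Theorem 1] stated that a Dijkstra-like procedure, RECOURSE, solves the problem exactly in $O(rn^2)$ steps when lengths are nonnegative. He conjectured that arbitrary lengths can also be handled in polynomial time. Boyles and Rambha [5] showed how to detect unbounded instances during value or policy iteration. Boutilier et al. [4] gave a weakly polynomial algorithm for the related model of stochastic action sets.

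Our starting point is that the theorem of [14] is incorrect as stated.

**Lemma 1** *Procedure* RECOURSE *returns a wrong value on an acyclic network with three nodes and positive arclengths.*

**Proof** Let $L_{12}=1$ and $L_{1t}=4$, and let $L_{2t}$ be $1$ or $9$ with probability $\frac12$ each. Then $v_2^*=5$ and $v_1^*=4$.

The procedure raises a common level $\hat u$ from zero and values all unassigned outcomes at $\hat u$. It assigns an outcome to an arc $(i,j)$ when $\hat u$ reaches $L_{ij}+\hat v_j$. At $\hat u=1$ it assigns the outcome $L_{2t}=1$, after which $\hat v_2=(1+\hat u)/2$. At $\hat u=3$ we have $\hat u=1+\hat v_2$, so node 1 is assigned to arc $(1,2)$. At $\hat u=9$ the procedure stops with $\hat v_2=5$ and $\hat v_1=6$. □

The step-length rule (10) of [14] does not check whether an assigned arc remains best. This omission hides a real difficulty. A node becomes a pure chance node if each scenario gives one arc length zero and the others a prohibitive length [14, Section 5]. Hence SPR with nonnegative lengths contains all discounted Markov decision processes (MDPs), with the discount factor as part of the input.

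Strongly polynomial MDP algorithms were long known only in special cases, such as a fixed discount factor (Ye [19]) or deterministic transitions (Post and Ye [13]). Kaul and Végh [9] showed that direct path following with a self-concordant barrier cannot remove these restrictions. OpenAI [11] recently gave a strongly polynomial algorithm for general linear programming, and [16] lowered its exponent to 50. Applied to the formulation in Section 2, the latter gives the best valid strongly polynomial bound for SPR known to us.

Our algorithm uses neither result. Its exponent in the size of that formulation is 5, up to logarithms. In particular it proves Provan's conjecture, although weak polynomiality already follows from the formulation and standard methods. Table 1 summarizes the bounds.

| method | lengths | operations |
|---|---|---|
| RECOURSE [14] | nonnegative | $O(rn^2)$, but incorrect |
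| general linear programming [11, 16] | arbitrary | exponent 50 |
| Theorem 2, node-independent | arbitrary | $O(r^3n^2\log^4 r)$ |
| Theorem 2, arc-independent | arbitrary | $O(r_2^5\log^4 r)$ |

Table 1: Bounds for SPR with reset that do not depend on the numerical data

Several ingredients are borrowed. We measure progress along the max central path of Allamigeon et al. [2]. Alternating path following with long least-squares steps, and counting events that the algorithm cannot observe, goes back to Vavasis and Ye [18]. We also use Megiddo's parametric search [10], Renegar's method of centers [15], and dual ascent on sets in the manner of Edmonds [7]. The main new steps are a combinatorial estimate of the max central path (Lemma 3) and a volume argument showing that linearly many long steps force permanent progress (Lemma 9).

Section 2 gives the formulation and Section 3 the subroutines. Section 4 solves the linear program. Sections 5 and 6 apply the result to SPR and to MDPs.

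## 2 A compact linear programming formulation

A *decision network* has $N$ states and $M$ actions. Action $a$ has a tail $i(a)$, a real cost $c_a$ and a probability distribution $P_a$ on the states. Every state is the tail of some action. Each pair $(a,j)$ with $P_{aj}>0$ is an *edge* from $i(a)$ to $j$. There are $E$ edges, so $N\le M\le E$. Define the matrix $B$ by

$$(Bv)_a=\sum_jP_{aj}\,(v_j-v_{i(a)}).$$

The network has *width at most $k$* if its states can be divided into at most $k$ *core* states and some *auxiliary* states so that:

- every action at an auxiliary state leads to a single core state;
- every auxiliary state is entered by exactly one action;
- at most $k$ actions enter auxiliary states.

Any network has width at most $N$. Width at most $k$ implies $E\le(k+1)M$.

For an SPR instance, write $F_i(v)=\mathbb E[\min_j(L_{ij}+v_j)]$. We take the nodes as core states and attach a gadget to each node $i\ne t$. Actions have cost zero unless stated otherwise.

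**Node-independent gadget:** The only action at $i$ draws a scenario and moves to an auxiliary state for that scenario. This state has one action for each arc $(i,j)$. The action leads to $j$ and costs the length of the arc in the scenario.

**Arc-independent gadget:** We reveal the arcs one at a time while holding one of them, as in the sequential allocation of Alaei et al. [1]. Number the arcs out of $i$ as $1,\dots,d$. For each realization $\alpha$ of one of the first $w$ arcs there is a core state $[\alpha,w]$. The action at $i$ draws a realization $\alpha$ of arc 1 and moves to $[\alpha,1]$. For $w<d$, the action at $[\alpha,w]$ draws a realization $\beta$ of arc $w+1$ and moves to an auxiliary state for the pair $\alpha,\beta$. That state has two actions, leading to $[\alpha,w+1]$ and $[\beta,w+1]$. The action at $[\alpha,d]$ pays the length of $\alpha$ and moves to the head of its arc.

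**Lemma 2** *Values $v$ on the nodes extend to the gadget of $i$, with $c_a+(Bv)_a\ge0$ for all its actions, if and only if $v_i\le F_i(v)$. The node-independent gadgets together have $E=O(r)$ and width at most $n$. For the arc-independent gadgets, $E$ and the width are both $O(r_2)$.*

**Proof** Each constraint bounds the value of a state by a cost plus the mean value of its successors. There are no cycles among the new states, so their largest admissible values are found by backward induction. A scenario state receives $\min_j(L_{ij}+v_j)$ for its scenario. State $[\alpha,w]$ receives the expected minimum of length plus head value, taken over $\alpha$ and the arcs after $w$. In both cases the constraint at $i$ becomes $v_i\le F_i(v)$. The sizes follow by counting. □

Through Section 4 we consider a strongly connected decision network of width at most $k$, a nonzero vector $b\ge0$, and the feasible linear program

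$$DLP:\qquad \max\ \lambda\quad\text{subject to}\quad s=c-\lambda b+Bv\ge0 .$$

Products, quotients, minima and inequalities of vectors are coordinatewise, and $x\cdot y$ is the inner product. Let $W$ be spanned by $b$ and the columns of $B$, and let $\mathcal A=c+W$. A vector $s\in\mathcal A$ is *feasible* if $s\ge0$. We store each such vector together with a corresponding pair $(v,\lambda)$.

A *circulation* is a vector $x\ge0$ with $B^Tx=0$. Choosing actions uniformly at random gives an irreducible chain, whose stationary action frequencies form a strictly positive circulation. Multiplying by it shows that $\lambda$ is determined by $s$ and is bounded above on feasible vectors. By duality we can fix an optimal $s^*$, of value $\lambda^*$, and a circulation $x^*$ with $b\cdot x^*=1$ and $s^*\cdot x^*=0$. The *gap* of a feasible $s$ is $\lambda^*-\lambda=s\cdot x^*$.

Let $S_a(g)$ be the largest $s_a$ among feasible vectors of gap $g$. This is the max central path [2]. It satisfies

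$$S(g)\ge s^*+gb,\qquad x_a^*S_a(g)\le g. \tag{1}$$

Adding multiples of $b$ shows that $S(g)$ is nondecreasing. Taking convex combinations with $s^*$ shows that $S(g)/g$ is nonincreasing.

Until the proof of Theorem 1, assume that some feasible vector is strictly positive. Then $S(g)>0$ for all $g>0$, whereas $S(0)$ has a zero entry by (1).

Finally, for $y\ge0$ define

$$C_a(y)=\max\{(y+Bu)_a:\ y+Bu\ge0\}.$$

The map $C$ is monotone and positively homogeneous, and adding $Bu$ to its argument does not change it. If $s$ is feasible with gap $g$, then $C(s)=S(g)$.

## 3 Estimating slacks and reducing the gap

Let $K$ be the least power of two with $K\ge(10E^2)^{k+1}$. Then $K\ge100M^4$ and $\log K=O(k\log E)$. We first approximate $C$ within a factor $K$.

Given $y\ge0$, assign edge $(a,j)$ the weight $y_a/P_{aj}$. Let $\beta_y(j,i)$ be the minimum, over paths from $j$ to $i$, of the largest weight on the path, with $\beta_y(i,i)=0$. Define

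$$(Ty)_a=\max\Big\{y_a,\ \max_jP_{aj}\,\beta_y(j,i(a))\Big\},\qquad \Phi(y)=T^{k+1}y .$$

The map $\Phi$ is continuous, and $\Phi(y)\ge y$.

**Lemma 3** *For $y\ge0$, the vector $\Phi(y)$ can be computed in $O(kE\log E)$ operations. In $O(kE^2)$ operations one can find $u$ with*

$$\Phi(y)/K\le y+Bu\le C(y)\le K\Phi(y). \tag{2}$$

**Proof** Put $\Gamma=2E^2$, so that $\Gamma^{k+1}\le K$.

For the first inequality, take an edge $e=(a,j)$ with $\beta_e=\beta_y(j,i(a))>0$. Let $U_e$ be the set of states reachable from $j$ through edges of weight less than $\beta_e$. It does not contain $i(a)$. Every edge $(a',j')$ leaving $U_e$ has $P_{a'j'}\beta_e\le y_{a'}$. Hence $B(\beta_e\mathbf 1_{U_e})\ge-Ny$, and entry $a$ of this vector is at least $P_{aj}\beta_e$. With $u=\Gamma^{-1}\sum_e\beta_e\mathbf 1_{U_e}$ we obtain

$$(y+Bu)_a\ge \frac{y_a}{2}+\frac1\Gamma\sum_jP_{aj}\beta_y(j,i(a))\ge\frac{(Ty)_a}\Gamma .$$

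Repeat the construction for $Ty/\Gamma$, then for $T^2y/\Gamma^2$, and so on. The sum of the $k+1$ vectors obtained is the required $u$. Each round needs at most $E$ graph searches.

For the last inequality, take any $u$ with $y+Bu\ge0$ and put

$$\sigma_a=y_a+\sum_jP_{aj}(u_j-u_{i(a)})^+ .$$

Then $y+Bu\le\sigma$, and $u$ falls by at most $\sigma_a/P_{aj}$ along edge $(a,j)$. If the tail is auxiliary, it falls by at most $y_a$. Let $h(i)$ count the core states $j$ with $u_j>u_i$. We prove by induction on $h=h(i(a))$ that

$$\sigma_a\le\Gamma^{h+1}(T^{h+1}y)_a .$$

Write $i=i(a)$ and $y'=T^hy$, and suppose $u_j>u_i$. Follow a simple path attaining $\beta_{y'}(j,i)$ until it first reaches a state where $u$ is at most $u_i$. Every core tail $i'$ on this segment has $h(i')<h$. By induction, $u$ falls by at most $\Gamma^h\beta_{y'}(j,i)$ on each edge of the segment. Thus $u_j-u_i\le N\Gamma^h\beta_{y'}(j,i)$, and so $\sigma_a\le(1+N^2\Gamma^h)(Ty')_a$. This proves the claim, and $h\le k$ gives (2).

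To compute $T$, observe that $P_{aj}\beta_y(i(a),j)\le y_a$. We may therefore replace $\beta_y(j,i(a))$ by the least weight threshold at which $j$ and $i(a)$ share a strong component. Tarjan [17] computes the hierarchy of strong components under increasing thresholds in $O(E\log E)$ time, using only the sorted order of the weights. The required thresholds are read off at lowest common ancestors. □

All of our linear systems have the following form.

**Lemma 4** *Given $D_a>0$, $D_0\ge0$, a vector $d$ and a number $d_0$, one can minimize*

$$\sum_aD_a(d+Bv-\lambda b)_a^2+D_0(\lambda-d_0)^2$$

*exactly in $O(kE)$ operations.*

**Proof** Fix the value of one core state at zero. If $Bv=\lambda b$, then $\lambda=0$, and $v$ is constant by strong connectivity. So the normal matrix $Q$ is positive definite.

Let $\Delta$ be diagonal, with entry $\sum_{a:\,i(a)=j}D_a$ for each auxiliary state $j$ and entry 1 for the at most $k$ other unknowns. The auxiliary block of $Q-\Delta$ has rank at most $k$, so $Q-\Delta$ has rank at most $3k$. Thus $\Delta^{-1}Q$ has at most $3k+1$ distinct eigenvalues. The conjugate gradient method [8], preconditioned by $\Delta$, terminates exactly within that many iterations. Each takes $O(E)$ operations. □

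The next lemma is the long step. The vector $y$ will be a guess for the large entries of $s^*$, and need not lie in $\mathcal A$. We shrink a tolerance around $y$ until the guess is about to be refuted.

**Lemma 5** *Let $y\ge0$, let $z>0$ be feasible, and put $\omega(\theta)=\Phi(y+\theta z)/(2K)$. In $O(k^2E\log^4E)$ operations one can find $\theta\ge0$ and $s\in\mathcal A$ with $|s-y|\le\omega(\theta)$, such that either $\theta=0$ or*

$$\|(s'-y)/\omega(\theta)\|_\infty\ge1/K\quad\text{for all }s'\in\mathcal A. \tag{3}$$

**Proof** For any $\omega>0$, we first construct a linear map $\Pi$ such that

$$\Pi e-e\in W,\qquad \Pi W=0,\qquad \|\Pi e/\omega\|_\infty\le(K/M)\,\|e/\omega\|_\infty. \tag{4}$$

For the norm estimates, scale $e$ so that $|e|\le\omega$.

At each auxiliary state $j$, choose an action $a_j$ of least $\omega$, and use column $j$ of $B$ to make entry $a_j$ zero. This annihilates all auxiliary columns. Every action $a$ at $j$ now has an entry of magnitude at most $2\omega_a$. An action $a$ entering auxiliary states has an entry of magnitude at most $N\mu$, where $\mu$ is the largest of $\omega_a$ and the numbers $P_{aj}\omega_{a_j}$. If $\mu>\omega_a$, choose $j$ attaining $\mu$ and use column $j$ to make entry $a$ zero. This changes the entries at $j$ by at most $N\omega_{a_j}$. The map so far has norm at most $N+2$.

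Next process the at most $k+1$ remaining generators of $W$ in turn. Let $w$ be the image of the next generator under the current map. If $w\ne0$, choose $a$ maximizing $|w_a|/\omega_a$ and compose with $e\mapsto e-(e_a/w_a)w$. This map has norm at most 2 and annihilates $w$. Since $(N+2)2^{k+1}\le K/M$, we obtain (4). The map $\Pi$ depends on $\omega$ only through the choices made, and its construction takes $O(k^2M)$ operations.

Say that $\theta>0$ *passes* if some $s\in\mathcal A$ has $\|(s-y)/\omega(\theta)\|_2\le1$. Lemmas 3 and 4 decide this, and supply $s$, in $O(kE\log E)$ operations. We maintain an interval $(\theta_-,\theta_+)$ such that $\theta_+$ passes and $\theta_-$ either fails or is zero. Initially $\theta_-=0$ and $\theta_+=2KM(1+\max_ay_a/z_a)$, which passes with $s=z$.

Following Megiddo [10], we compute $\omega(\theta)$ and then $\Pi$ with $\theta$ as a symbol. Every comparison is between affine functions of $\theta$. Sorting takes $O(\log^2E)$ batches of $O(E)$ independent comparisons [3], and a maximum takes $O(\log E)$ batches. There are thus $O(k\log^2E)$ batches in all. For each batch, binary search among the crossing points uses $O(\log E)$ tests. It leaves an interval on which all outcomes in the batch are constant.

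At the end, $e=\Pi(z-y)$ is a fixed vector with $y+e\in\mathcal A$. In one more batch, compare each $M|e_a|$ with $\omega_a(\theta)$. There are two cases.

- Suppose $M|e|\le\omega(\theta)$ throughout the remaining interval. By continuity this holds at $\theta_-$. A positive $\theta_-$ would then pass, so $\theta_-=0$. Return $\theta=0$ and $s=y+e$.
- Otherwise some $a$ has $M|e_a|>\omega_a(\theta)$ throughout the interval. Since $e=\Pi(s'-y)$ for every $s'\in\mathcal A$, (4) gives (3) on the interval, and by continuity at $\theta_+$. Return $\theta_+$ and the vector with which it passed.

The $O(k\log^3E)$ tests dominate the work. □

We also need damped Newton steps for functions

$$f(x)=\gamma\cdot x+\tfrac12\|\rho x\|_2^2-\sum_{a\in I}\ln(x_a+o_a)$$

on an affine space with direction space $U$, where $\rho\ge0$ and $\rho_a>0$ for $a\notin I$. To control the size of the numbers, we evaluate derivatives at a nearby point $\tilde x$, which need not lie in the affine space. For counting operations alone one can take $\tilde x=x$.

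**Lemma 6** *Let $H=\nabla^2f(\tilde x)$ and $\|e\|_H^2=e\cdot He$, and suppose $\|x-\tilde x\|_H\le\frac1{16}$. Let $p\in U$ satisfy $\nabla f(\tilde x)+Hp\perp U$, and put $\nu=\|p\|_H$.*

*(a) If $\nu>\frac12$, the step $x\leftarrow x+p/(16\nu^2)$ stays in the domain and lowers $f$ by at least $\frac1{64}$.*

*(b) If $\nu\le\frac12$, one obtains a vector $x'$ and a vector $y$ supported on $I$ such that*

$$\gamma+\rho^2x'-y\perp U,\qquad \|\rho(x'-x)\|_2\le1,\qquad \tfrac13\le y_a(x_a+o_a)\le2\quad(a\in I).$$

**Proof** In case (a), the step stays within $H$-distance $\frac14$ of $\tilde x$, where the Hessian is at most $2H$. For $0\le\tau\le1/(16\nu^2)$, the derivative along $p$ at $x+\tau p$ is therefore at most $-\nu^2+2(\frac1{16}+\tau\nu)\nu\le-\nu^2/4$. Integrating gives the claim.

In case (b), take $x'=\tilde x+p$ and $y_a=(1-p_a/\xi_a)/\xi_a$ for $a\in I$, where $\xi_a=\tilde x_a+o_a$. The orthogonality is the condition defining $p$. The norm bound follows from the triangle inequality. The bounds on $y$ follow from $|p_a|\le\xi_a/2$ and $|x_a-\tilde x_a|\le\xi_a/16$. □

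**Lemma 7** *From a feasible $z^0$ of gap $g_0>0$, one can find a feasible $z>0$ of gap at most $K^{-17}g_0$ in $O(k^2ME\log E)$ operations.*

**Proof** We use the method of centers [15]. Set $\ell$ to the objective value of $z^0$ and introduce a coordinate $s_0=\lambda-\ell$. Lemma 3 gives a feasible $s\ge S(g_0)/K^2$ of gap $g_0$. Raise its $\lambda$ by $\frac12\min_{b_a>0}s_a/b_a$, which is at least $g_0/(2K^2)$ by (1). Every feasible point with $s_0>0$ has $s\le S(g_0)$ and $s_0\le g_0$. Hence $f=-\sum_{a=0}^M\ln s_a$ now exceeds its infimum by at most $(M+1)\ln(2K^2)$.

Apply Lemma 6 repeatedly, with $\gamma=\rho=o=0$, computing $p$ by Lemma 4. In case (b), orthogonality gives

$$y_0(\lambda^*-\ell)\le\sum_{a=0}^My_as_a^*=\sum_{a=0}^My_as_a\le4M,$$

where $s_0^*=\lambda^*-\ell$. So $\lambda^*-\ell\le12Ms_0$. We then raise $\ell$ by $s_0/2$. This multiplies $\lambda^*-\ell$ by at most $1-1/(24M)$, raises $f$ by $\ln2$, and does not lower the infimum of $f$.

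After $408M\log_2K$ raises the gap is as required. By Lemma 6(a), the total number of Newton steps is $O(M\log K)$. □

## 4 An exact algorithm for the linear program

For $g>0$, call action $a$

- *loose at $g$* if $s_a^*\ge K^{-11}S_a(g)$;
- *binding at $g$* if $x_a^*S_a(g)\ge g/K$.

Both labels persist as $g$ decreases, by the monotonicity of $S(g)$ and $S(g)/g$. The algorithm never learns the labels. It works in phases, each of which reaches the optimum or creates a new label.

A phase collects feasible *candidates* and returns the best one. Given the output $\theta,s$ of Lemma 5, take $u$ from Lemma 3 applied to $y+\theta z$. The associated candidate is

$$\bar s=\frac{s+\theta z+Bu}{1+\theta}. \tag{5}$$

Its objective value does not depend on $u$, so we compute $u$ only for the candidate returned.

**Lemma 8** *The vector $\bar s$ is feasible, and its gap $\bar g$ satisfies $S(\bar g)\le K^3\omega(\theta)$. If $\theta=0$ and $\bar g>0$, some action with $y_a>0$ is binding at $\bar g$.*

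**Proof** Clearly $\bar s\in\mathcal A$. Put $w=y+\theta z+Bu$. By (2), $w\ge2\omega(\theta)\ge2|s-y|$. Hence

$$w/2\le(1+\theta)\bar s\le3w/2 .$$

Thus $\bar s$ is feasible, and $S(\bar g)=C(\bar s)\le\frac32C(y+\theta z)\le3K^2\omega(\theta)$.

If $\theta=0$, the same inequalities give $S(\bar g)\ge\frac12C(y)\ge\frac12y$ and $\bar g=\bar s\cdot x^*\le\frac32y\cdot x^*$. An action maximizing $y_ax_a^*$ then has $x_a^*S_a(\bar g)\ge\bar g/(3M)\ge\bar g/K$. □

In the procedure below, $\zeta$ bounds $S$ at the start of the phase and $h$ bounds $S$ at the best gap found so far. The set $I$ will contain every action that was loose at the start. Step 2(b) produces a guess $y$, supported on $I$, that is close to $\mathcal A$ at the current tolerance $\rho$.

**Procedure** PHASE

**Input:** A feasible vector $z^0$ of gap $g_0>0$.

**Output:** A feasible vector of gap $\hat g<g_0$.

**Procedure:**

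1. Set $\zeta=K\Phi(z^0)$. Compute $z$ by Lemma 7 and record it as a candidate. Set $h=K\Phi(z)$ and $x=0$.

2. Perform at most $6M$ rounds of the following.

   (a) Set $\rho=K^{-11}h$ and $I=\{a:h_a\ge K^{-13}\zeta_a\}$.

   (b) Starting from the current $x$, take Newton steps on $W^\perp$ for
   $$f(x)=c\cdot x+\tfrac12\|\rho x\|_2^2-\sum_{a\in I}\ln(1+\zeta_ax_a)$$
   until Lemma 6(b) supplies $y$. Go to Step 3 as soon as the number of these steps, over all rounds, exceeds $3200M\log_2K$.

   (c) Go to Step 3 unless $\|\rho x\|_2^2\le9M$ and $y\le4M\zeta$.

   (d) Round each $y_a$ down to a multiple of $K^{-24}\zeta_a$, by bisection.

   (e) Apply Lemma 5 to $y$ and $z$, and record the candidate (5).

   (f) If $\theta=0$, go to Step 3. Otherwise set $h\leftarrow\min\{h,K^3\omega(\theta)\}$.

3. Return a candidate with the largest objective value.

Up to a constant, the function in Step 2(b) has the form required by Lemma 6, with $o=1/\zeta$. Its Newton direction is $H^{-1}(w-\nabla f)$, where $w\in W$ is nearest to $\nabla f$ in the $H^{-1}$-norm. Lemma 4 computes it. Both $\rho$ and $I$ can only shrink, so $x$ stays in the domain between rounds.

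**Lemma 9** *Either $\hat g=0$, or some action has a label at $\hat g$ that it did not have at $g_0$.*

**Proof** Suppose that $\hat g>0$ and there is no new label. We show that the loop can neither stop early nor complete $6M$ rounds.

By (2) and Lemma 8, throughout the phase

$$s^*\le S(g_0)\le\zeta\le K^2S(g_0),\qquad s^*\le S(\hat g)\le h .$$

Let $y^*$ agree with $s^*$ on the actions loose at $g_0$ and be zero elsewhere. A loose action has $h_a\ge s_a^*\ge K^{-13}\zeta_a$, so it stays in $I$. Any other action has $s_a^*<K^{-11}S_a(\hat g)\le K^{-11}h_a$. Hence, for every value taken by $h$,

$$\operatorname{supp}y^*\subseteq I,\qquad 0\le y^*\le\zeta,\qquad |s^*-y^*|\le\rho. \tag{6}$$

Also $\zeta_a\le K^{24}\rho_a$ for $a\in I$. For $x\in W^\perp$ in the domain of $f$, (6) gives

$$c\cdot x=s^*\cdot x\ge-M-\|\rho x\|_1. \tag{7}$$

*The loop does not stop in (c).* By Lemma 6(b), $s=y-\rho^2x'$ lies in $\mathcal A$, so $s\cdot x=c\cdot x$. Rearranging and using (7),

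$$\begin{aligned}\|\rho x\|_2^2+\sum_a\frac{y_a}{\zeta_a}&=\sum_ay_a\Big(x_a+\frac1{\zeta_a}\Big)-\rho(x'-x)\cdot\rho x-c\cdot x\\&\le3M+2\sqrt M\,\|\rho x\|_2 .\end{aligned}$$

It follows that $\|\rho x\|_2\le3\sqrt M$ and $\sum_ay_a/\zeta_a\le4M$, so both tests succeed. The rounding in (d) changes $y_a$ by at most $\rho_a$. After it,

$$|s-y|\le5\sqrt M\,\rho\quad\text{for some }s\in\mathcal A. \tag{8}$$

*The loop does not stop in (b).* For $a\in I$ we have $\ln(1+\zeta_ax_a)\le24\ln K+|\rho_ax_a|$. With (7) this gives

$$f(x)\ge\sum_a\big(\tfrac12|\rho_ax_a|^2-2|\rho_ax_a|\big)-M-24M\ln K\ge-25M\ln K .$$

Initially $f=0$, and decreasing $\rho$ does not increase $f$. Removing an action from $I$ between rounds increases $f$ by at most $\ln(1+3\sqrt M K^{24})\le25\ln K$. This happens at most $M$ times. By Lemma 6(a), there are at most $64\cdot50M\ln K$ Newton steps, which is within the limit.

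*The loop does not stop in (f).* Let $g_1$ be the gap of $z$. If $a$ is binding at $g_0$, then (1) and (2) give

$$h_a\le K^2S_a(g_1)\le K^2g_1/x_a^*\le K^3(g_1/g_0)S_a(g_0)\le K^{-14}\zeta_a .$$

So $a$ is never in $I$. If $\theta=0$, Lemma 8 gives an action in $I$ that is binding at a gap $\bar g\ge\hat g$, and therefore at $\hat g$. This would be a new label.

*The loop does not complete $6M$ rounds.* Suppose it does. At most $M$ updates of $h$ change $I$. Consider only the other rounds, of which there are at least $5M$.

In such a round write $\omega=\omega(\theta)$. By (3) and duality, there is $\pi\in W^\perp$ with

$$\|\omega\pi\|_1\le1,\qquad \pi\cdot(y-s^*)\ge1/K .$$

After the update, and in all later rounds, $\rho\le K^{-8}\omega$. Thus (6) gives $\pi\cdot(y-y^*)\ge1/(2K)$. Since $\pi$ is constant on $\mathcal A$, (6) and (8) show that the guess $y'$ of any later round satisfies

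$$|\pi\cdot(y'-y^*)|\le(5\sqrt M+1)K^{-8}\le K^{-7}.$$

Associate with the round the vectors $d=(y-y^*)/\zeta$ and $\phi=K^7\zeta\pi\mathbf 1_I$. Because $I$ does not change, $\omega_a\ge K^{-16}\zeta_a$ on $I$. Both $d$ and the corresponding vector $d'$ of any later round are supported on $I$. Therefore

$$\|d\|_2^2\le16M^3,\qquad \|\phi\|_2\le K^{23},\qquad \phi\cdot d\ge K^6/2,\qquad |\phi\cdot d'|\le1 .$$

Start with the $M\times M$ identity matrix $Q$, and add $\phi\phi^T$ for each of these rounds in turn. Just before an addition, $d^TQd\le16M^3+6M\le K/4$. By the Cauchy–Schwarz inequality, the addition multiplies $\det Q$ by

$$1+\phi^TQ^{-1}\phi\ge\frac{(\phi\cdot d)^2}{d^TQd}\ge K^{11}.$$

At the end, then, $\det Q\ge K^{55M}$. But every eigenvalue of $Q$ is at most $1+6MK^{46}\le K^{47}$, a contradiction. □

**Theorem 1** *Consider $DLP$ on a strongly connected decision network of width at most $k$, with $b\ge0$ and $b\ne0$. Given any feasible point, an optimal solution can be found deterministically in $O(k^2M^2E\log^4E)$ operations. On rational input, all numbers can be kept of polynomial size.*

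**Proof** Suppose first that a strictly positive feasible vector exists. By (2), a feasible $z^0$ is optimal exactly when $\Phi(z^0)$ has a zero entry. Repeat PHASE until this occurs. There are at most $2M$ labels, so Lemma 9 allows at most $2M+1$ phases. A phase makes $O(M\log K)$ Newton steps, at most $6M$ calls to Lemma 5, and $O(1)$ constructions of $u$ by Lemma 3. Since $E=O(kM)$, it takes $O(k^2ME\log^4E)$ operations.

*Removing the positivity assumption.* Decrease $\lambda$ by one at the given point, and translate the resulting point to the origin. Then $c\ge b$. Let

$$Z=\{a:\Phi_a(c)=0\}=\{a:C_a(c)=0\}.$$

For each $a\in Z$, duality gives a circulation of cost zero that is positive at $a$. Their sum $x$ has $c\cdot x=b\cdot x=0$. Hence every feasible vector vanishes on the support of $x$. This support is therefore exactly $Z$, and $c$ and $b$ vanish there.

A feasible point now has $(Bv)_a=0$ for $a\in Z$, and so

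$$\sum_{a,j}x_aP_{aj}(v_j-v_{i(a)})^2=x\cdot B(v^2)-2\sum_ax_av_{i(a)}(Bv)_a=0 .$$

Thus $v$ is constant along the edges of $Z$. Conversely, any such $v$ satisfies the constraints in $Z$. Contracting these edges and deleting $Z$ gives an equivalent strongly connected problem.

An auxiliary state touched by $Z$ has its entering action in $Z$, so it merges with a core state. Declaring merged states to be core preserves the width bound. The vector $c+Bu$ of Lemma 3 is feasible and positive outside $Z$, so the first case applies.

*Bounding the size of the numbers.* We make two additions, neither of which changes the operation bound.

First, before each optimality test, move to a vertex of the feasible region without decreasing $\lambda$, with one core value fixed at zero. The standard method makes at most $N$ moves, each along a nonzero solution of the homogeneous tight constraints. To find such a solution, eliminate every auxiliary variable that has a tight action of its own. The other auxiliary variables occur in at most $k$ tight constraints, so it suffices to retain at most $k+1$ of them. This leaves $O(k)$ unknowns, and a move costs $O(k^2M)$ operations. Every phase therefore starts with numbers of size polynomial in the original input.

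Second, keep each coordinate of $\tilde x$ in Lemma 6 a dyadic multiple of a unit. The unit is the starting value of that coordinate in Lemma 7, and $1/\rho_a$ in Step 2(b). For rounding we use a mesh equal to the unit times a power of two, of order $(MH_{aa})^{-1/2}$ with a sufficiently small constant. A Newton step or a raise of $\ell$ moves $x_a$ by $O(H_{aa}^{-1/2})$ and changes $H_{aa}$ by a bounded factor. So $O(\log M)$ bisections per coordinate restore $\|x-\tilde x\|_H\le\frac1{16}$. At the start of a round we round afresh. There the tests in Step 2(c), or $x=0$ in the first round, give $|\rho_ax_a|\le K$ and $\rho_a^2\le H_{aa}\le K^{O(1)}\rho_a^2$. Hence $O(\log K)$ bisections per coordinate suffice. All dyadic multipliers have polynomial length.

By Step 2(d), every guess $y$ has polynomial size regardless of earlier rounds. Each entry of $\Phi$ is an entry of its argument times $O(k)$ probabilities and their reciprocals. Elimination and exact conjugate gradients produce numbers of polynomial size, since their iterates are given by ratios of determinants. The values of $\theta$ after the first are crossing points of affine functions formed from these numbers. Finally, each Newton step is computed from a rounded point, and each iterate is a sum of polynomially many steps. Thus $z$, then $\theta$, $h$ and $\rho$, and then $x$, have polynomial size throughout the phase. □

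## 5 The SPR problem with arclengths of either sign

Theorem 1 requires a feasible point. With negative lengths, we obtain one, or detect unboundedness, by a preliminary application of the same theorem.

**Theorem 2** *Consider SPR with reset and finite arclengths of either sign. A deterministic, strongly polynomial algorithm identifies all nodes of value $-\infty$, and finds the values and an optimal strategy for all other nodes. It takes $O(r^3n^2\log^4r)$ operations in the node-independent model and $O(r_2^5\log^4r)$ operations in the arc-independent model.*

**Proof** Let $D$ be a strong component of $G-t$ that contains an arc. Keep only the arcs inside $D$ and build the gadgets of Section 2. The resulting decision network is strongly connected. Solve $DLP$ on it with $b=\mathbf 1$, starting from $v=0$ and $\lambda=\min_ac_a$.

Suppose $\lambda^*<0$. Then $x^*$ is a circulation of negative cost. It gives the stationary action frequencies of a randomized rule, and some recurrent class of this rule has negative mean cost. The class contains a node $i$ of $G$. The traveler can imitate the rule, and each excursion from $i$ back to $i$ has finite expected duration and negative expected length. Making arbitrarily many excursions before going to $t$ shows that every node with a path to $D$ has value $-\infty$. Delete all such nodes. No remaining node has an arc to a deleted one. If only $t$ remains, we are done.

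Each remaining component $D$ with an arc has $\lambda^*\ge0$. By Lemma 2, its solution satisfies $v_i\le F_i(v)$ when only arcs inside $D$ are allowed. Set $v_t=0$ and process all strong components in reverse topological order. For a component without arcs, set $v_i=F_i(v)$. For any other component, subtract a constant from its values, large enough that no arc leaving it ever attains the minimum in $F_i$. This gives $v_i\le F_i(v)$ at all remaining nodes $i\ne t$.

Now build the gadgets for all these nodes. Give $t$ a single action of cost zero that moves to a uniformly chosen node other than $t$, and let $b$ be its indicator vector. This network is strongly connected, and Lemma 2 supplies a feasible point. Solve $DLP$, normalize to $v_t=0$, and recompute the gadget values by backward induction. The solution remains optimal, and every new state has a tight action.

Summing $v_i\le F_i(v)$ along any strategy of finite expected duration shows that $v\le v^*$. For the converse, the circulation $x^*$ uses the action at $t$, and hence gives positive flow to every node. Every edge of a circulation lies on a cycle in its support, and $x^*$ uses only tight actions. So every node has a path to $t$ along edges of tight actions, and so does every new state.

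Using breadth-first search from $t$, choose at each other state a tight action with an edge to a state closer to $t$. This rule reaches $t$ in finite expected time. Since its actions are tight, its expected length from $i$ is $v_i$. Hence $v=v^*$ and the rule is optimal.

The components are disjoint, so the preliminary problems together obey the same bound as one problem on the whole network. Theorem 1 and Lemma 2 give the stated counts. □

## 6 Markov decision processes

Theorem 1 applies to MDPs directly, without gadgets.

**Theorem 3** *A discounted MDP with $n$ states, $m$ actions in total and $E$ positive transition probabilities can be solved exactly in $O(n^2m^2E\log^4E)$ operations, for any discount factor $0<\gamma<1$. The algorithm is deterministic and strongly polynomial.*

**Proof** Add a state $t$. Multiply all transition probabilities by $\gamma$, and let every action move to $t$ with probability $1-\gamma$. Give $t$ one action of cost zero leading to a uniformly chosen original state, and let $b$ be its indicator vector. The network is strongly connected, has $O(E)$ edges, and has width at most $n+1$.

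A feasible point has $v_t=0$, with $\lambda$ and all other values equal to $-\max_a|c_a|/(1-\gamma)$. With $v_t=0$, $DLP$ maximizes the mean of the state values subject to $v_{i(a)}\le c_a+\gamma\sum_jP_{aj}v_j$, where $P$ denotes the original transition probabilities. This is the standard linear program for the optimal value vector. Apply Theorem 1 and choose a tight action at each state. □

When each action has boundedly many successors, the bound is $O(n^2m^3\log^4m)$. Whether SPR can be solved in $O(rn^2)$ operations remains open, even for nonnegative lengths.
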